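# Two Subspace Injections Make a Subspace Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random test matrix is an *oblivious subspace injection* (OSI) when it is isotropic and unlikely to shrink any vector in a fixed subspace by much. Camaño, Epperly, Meyer & Tropp showed that this one-sided property suffices for low-rank approximation and sketch-and-solve regression. They identified preconditioning and orthogonalization as tasks that seem to need a two-sided *subspace embedding*, which is provably more expensive for structured test matrices.

This paper shows how to obtain the second side from the first. Sketch a matrix twice, and take the harmonic mean of the two Gram matrices. The result inherits the injectivity of the sketches, and its dilation is at most 2 at a proportional embedding dimension, even when the dilation of each sketch diverges. Three sketches with injectivity $1-\varepsilon$ determine the Gram matrix to relative error $6\varepsilon$. These results cover broad classes of test matrices with independent columns, independent rows, or shuffled rows, and a constant-factor version holds for every OSI with bounded rows. Conversely, at a proportional embedding dimension, no method can extract a good preconditioner from a sketch that is not an injection.

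As consequences, the sparsity needed for preconditioning drops from $\log r$ to $\sqrt{\log r}$, which is nearly optimal, and Khatri–Rao sketches attain the Gaussian error rate with no logarithmic factors.

## 1 Introduction

Many randomized algorithms in linear algebra replace a tall matrix $A\in\mathbb F^{d\times r}$ by a sketch $\Omega^*A$, where $\Omega\in\mathbb F^{d\times k}$ is a random test matrix with $k\ll d$. The classical analysis asks that $\Omega^*$ neither shrink nor stretch the vectors in the range of $A$.

Camaño, Epperly, Meyer & Tropp [8] argued that only shrinking matters. They introduced the OSI property, verified it for sparse, trigonometric, and tensor-structured test matrices, and proved that it justifies several standard algorithms. Their program has one stated exception [8, Sec. 2.7]. Algorithms that use a sketch to precondition or orthogonalize a matrix, including the standard high-accuracy least-squares solver [20], appear to need control on stretching too. This paper removes the exception.

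**Theory.** We prove that two independent sketches almost never stretch the same direction, and we use this fact to turn injections into two-sided approximations. We also prove that injectivity is necessary. Up to constants and a condition on the row norms, the OSI property therefore characterizes the test matrices with $k=O(r)$ that support preconditioning.

**Design.** Concatenating two sketches amounts to averaging their Gram matrices. We recommend averaging the *inverses* of the Gram matrices. A SparseStack or a Khatri–Rao test matrix already consists of two independent halves, so only the postprocessing changes.

**Why it matters.** The known lower bounds for structured subspace embeddings suggest that preconditioning needs more expensive test matrices than injection does. The gap turns out to come from the usual way of reading the sketch. New injection theorems for the models below will now yield two-sided guarantees automatically.

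### 1.1 Embeddings, injections, and the Gram matrix

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $A\in\mathbb F^{d\times r}$ have full column rank. Our goal is to compute a matrix $\widehat G$ that satisfies

$$\alpha\,A^*A\preceq \widehat G\preceq\beta\,A^*A. \tag{1.1}$$

We call $\alpha$ the *injectivity* and $\beta$ the *dilation*. If $\widehat G=R^*R$, then $AR^{-1}$ has condition number at most $\sqrt{\beta/\alpha}$, and the map $Ax\mapsto Rx$ embeds the range of $A$ with the same distortion.

The usual estimate is the Gram matrix of the sketch, $G=A^*\Omega\Omega^*A$. The test matrix is an *oblivious subspace embedding* (OSE) when, for each fixed $A$, this estimate satisfies (1.1) with probability at least $19/20$. It is an *$(r,\alpha)$-OSI* when $\mathbb E[\Omega\Omega^*]=\mathrm I$ and the lower bound alone holds with probability at least $19/20$ [8, Def. 1.2]. Townsend & Wang [22] observed that the dilation of an OSI can be of order $r$. We will use a different estimate.

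**Definition 1.1 (Harmonic mean).** The *harmonic mean* of psd matrices $G_1,\dots,G_m$ is the psd matrix determined by

$$x^*\mathcal H(G_1,\dots,G_m)\,x=\min\Big\{\frac1m\sum_i x_i^*G_ix_i\ :\ \frac1m\sum_i x_i=x\Big\}.$$

For invertible matrices, $\mathcal H(G_1,\dots,G_m)=\big(\frac1m\sum_iG_i^{-1}\big)^{-1}$; see [2].

### 1.2 The harmonic mean removes the dilation

Our sharpest results concern three types of test matrices. Write $s_a=\Omega^*\mathrm e_a\in\mathbb F^k$, so that $s_a^*$ is row $a$ of $\Omega$.

**Definition 1.2 (Regular test matrix).** A random matrix $\Omega\in\mathbb F^{d\times k}$ is *$h$-regular* when it has one of the following types.

- **(R1) Independent columns.** $\Omega=k^{-1/2}[\omega_1\ \cdots\ \omega_k]$, where the $\omega_i$ are independent and isotropic, and $\mathbb E|\langle\omega_i,u\rangle|^4\le h$ for each unit vector $u$.
- **(R2) Independent rows.** The $s_a$ are independent, with $s_a\sim-s_a$ and $\|s_a\|\le1$ and $\mathbb E[s_as_a^*]\preceq(h/k)\mathrm I$.
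- **(R3) Shuffled rows.** $\Omega=\Pi\Omega_0$, where $\Pi$ is a uniformly random signed permutation, and $\Omega_0$ is any fixed matrix with row norms at most one and $\|\Omega_0\|^2\le hd/k$.

For example, the SparseStack and SparseUniform matrices of [8] have type (R2) with $h=1$ at every sparsity level. Khatri–Rao matrices have type (R1).

Regularity does not make a matrix an OSE. In (R1), take $\omega_i=\xi_i\varrho_i$ with $\varrho_i$ a Rademacher vector in $\mathbb R^r$. Let $\xi_i^2=\sqrt k$ with probability $1/k$, and otherwise let $\xi_i^2$ be the constant that makes $\mathbb E\xi_i^2=1$. Then $h\le6$, but the dilation is at least $r/\sqrt k$ with probability above $1/2$.

**Theorem 1.3 (Two sketches).** *Let $\Omega_1,\Omega_2\in\mathbb F^{d\times k}$ be independent $h$-regular test matrices of the same type. Fix $A\in\mathbb F^{d\times r}$, and set $G_i=A^*\Omega_i\Omega_i^*A$. For each $\beta\ge2$,*

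$$\mathcal H(G_1,G_2)\preceq\beta\,A^*A\quad\text{with probability at least }1-\frac{\mathrm Chr}{k\beta^2}.$$

*In particular, if both matrices are $(r,\alpha)$-OSIs and $k\ge\mathrm Chr$, then, with probability at least $4/5$,*

$$\alpha\,A^*A\preceq\mathcal H(G_1,G_2)\preceq2\,A^*A.$$

To use this result for least squares, compute the triangular QR factors $R_1,R_2$ of the two sketches. Then precondition the normal equations with $\frac12(R_1^{-1}R_1^{-*}+R_2^{-1}R_2^{-*})$. Conjugate gradients reaches accuracy $\varepsilon$ in $O(\alpha^{-1/2}\log(1/\varepsilon))$ iterations.

A third sketch brings the dilation close to one.

**Theorem 1.4 (Three sketches).** *Fix $A\in\mathbb F^{d\times r}$ and $\varepsilon\in(0,1)$. Let $\Omega_1,\Omega_2,\Omega_3$ be independent $h$-regular test matrices of the same type. Assume that each is an $(r,1-\varepsilon)$-OSI and that $k\ge\mathrm Chr/\varepsilon^2$. With probability at least $4/5$, Algorithm 1 returns a matrix with*

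$$(1-\varepsilon)\,A^*A\preceq\widehat G\preceq(1+6\varepsilon)\,A^*A.$$

*After sketching, the algorithm uses $O(kr^2+r^3\log(2/\varepsilon))$ arithmetic operations.*

For constant $h$, the requirement on $k$ has the same order as for a Gaussian OSE.

Averages of inverse Gram matrices are familiar in distributed optimization [10, 23], where the error analysis relies on two-sided control of each sketch. Lodhia, Levin & Levina [14] studied the harmonic mean of Wishart matrices as a covariance estimator. We are not aware of earlier work showing that the harmonic mean stays bounded when the individual matrices do not.

### 1.3 Injectivity is sufficient and necessary

At the price of a constant factor, we can treat any OSI whose rows are bounded, however it was constructed.

**Theorem 1.5 (General OSIs).** *Let $\Omega\in\mathbb F^{d\times k}$ be a $(2r,\alpha)$-OSI. Assume that, with probability at least $99/100$, all its rows have squared norm at most $K$, where $K\ge1$. Let $\Omega_1,\Omega_2$ be independent copies of $\Pi\Omega$, where $\Pi$ is an independent uniform signed permutation. Fix $A\in\mathbb F^{d\times r}$, and set*

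$$G_i=(\Omega_i^*A)^*\Big(\mathrm I+\frac rd\,\Omega_i^*\Omega_i\Big)^{-1}(\Omega_i^*A).$$

*With probability at least $4/5$,*

$$\frac{\alpha}{200K}\,A^*A\preceq\mathcal H(G_1,G_2)\preceq\mathrm CK\,A^*A.$$

The converse applies to an arbitrary *decoder*: any measurable, possibly randomized, function of $\Omega$ and $\Omega^*A$. The information in a sketch depends only on the range of $\Omega$, so we normalize first.

**Theorem 1.6 (Injectivity is necessary).** *Let $\Omega\in\mathbb F^{d\times k}$ be any random matrix, with $d\ge\max\{k,2r\}$. Let $\widetilde\Omega=\sqrt{d/k}\,U$, where $U\in\mathbb F^{d\times k}$ is an orthonormal matrix, determined by $\Omega$, whose range contains that of $\Omega$. Suppose that, for each $A\in\mathbb F^{d\times2r}$, some fixed decoder returns $M$ with $A^*A\preceq M\preceq\kappa A^*A$ with probability at least $1-\delta$. Then, for each orthonormal $Q\in\mathbb F^{d\times r}$,*

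$$\sigma_{\min}^2(\widetilde\Omega^*Q)\ge\frac{\mathrm c\,r}{\kappa k}\quad\text{with probability at least }1-\tfrac52\delta.$$

The matrix $\Pi\widetilde\Omega$ is isotropic. Thus, when $k=O(r)$ and $\delta\le1/50$, it is an OSI with injectivity of order $1/\kappa$.

The particular success probabilities are not important. Run the procedure $O(\log(1/\delta))$ times, and return an estimate that lies within a factor $\kappa$ of a majority of the estimates. This step lowers the failure probability to $\delta$ and replaces the ratio $\kappa=\beta/\alpha$ by $\kappa^3$.

### 1.4 Consequences for structured test matrices

Table 1 compares the usual estimate with ours.

| Test matrix | Accuracy | Usual estimate | This paper |
|---|---|---|---|
| SparseStack with $k=O(r)$ | constant factor | sparsity $O(\log r)$ [11] | sparsity $O(\sqrt{\log r})$ |
| Gaussian Khatri–Rao, fixed order | $1\pm\varepsilon$ | $k=\widetilde O(r/\varepsilon^2)$ [6] | $k=O(r/\varepsilon^2)$ |
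| iid columns, bounded fourth moments | $1\pm\varepsilon$ | may need $k\gtrsim r^2$ | $k=O(r/\varepsilon^2)$ |

*Table 1. Resources needed for a two-sided approximation of the Gram matrix.*

#### 1.4.1 Sparse test matrices

A SparseStack with row sparsity $\zeta$ is the concatenation of $\zeta$ independent CountSketch matrices, scaled by $\zeta^{-1/2}$. At embedding dimension $k=O(r)$, the OSE property holds with $\zeta=O(\log r)$ [11], and it requires $\zeta\gtrsim\log r/\log\log r$ [16]. Huang, Rudelson & Tikhomirov [12] showed that even the OSI property fails at constant sparsity. Beretta et al. then located the threshold for injection.

**Imported Theorem 1.7 (SparseStack injectivity, [5, Thms. 1.1 and 1.3]).** *There is a universal $\alpha_0>0$ such that a real SparseStack is an $(r,\alpha_0)$-OSI for some $\zeta=O(\sqrt{\log r})$ whenever $k/r$ is a sufficiently large constant. Conversely, if $d\gtrsim r\log^3r$ and $k=O(r)$, a SparseStack that is an OSI with constant injectivity has $\zeta\gtrsim\sqrt{\log r/\log\log r}$.*

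Our results transfer both statements to preconditioning.

**Corollary 1.8 (Sparsity needed for preconditioning).** *Let $\mathbb F=\mathbb R$. For some $k=O(r)$ and $\zeta=O(\sqrt{\log r})$, the harmonic mean of the two halves of a SparseStack sketch satisfies (1.1) with $\alpha=\alpha_0$ and $\beta=2$, with probability at least $4/5$.*

*Conversely, let $r$ be even, $d\ge r^2$, and $k=O(r)$. If any decoder achieves (1.1) with $\beta/\alpha=O(1)$ and probability $99/100$ from a SparseStack sketch, then $\zeta\gtrsim\sqrt{\log r/\log\log r}$.*

The upper bound in Theorem 1.3 holds for every $\zeta\ge1$. So it also applies to the ultra-sparse matrices in [8, Fig. 2], whose dilation visibly grows with $r$.

#### 1.4.2 Tensor-structured and heavy-tailed test matrices

For matrices with iid columns, regularity already implies injectivity.

**Imported Theorem 1.9 (Fourth moments, [17]; as stated in [8, Thm. 7.1]).** *A matrix of type (R1) with iid columns is an $(r,1-\varepsilon)$-OSI when $k\ge\mathrm Chr/\varepsilon^2$.*

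Theorem 1.4 gives the following statement at once.

**Corollary 1.10 (The Gaussian rate from fourth moments).** *For a matrix of type (R1) with iid columns, Algorithm 1 approximates $A^*A$ to relative spectral error $\varepsilon$ using $O(hr/\varepsilon^2)$ columns, with probability at least $4/5$.*

A Khatri–Rao matrix of order $\ell$ has $h=\mathrm C_\nu^\ell$, where $\mathrm C_\nu$ is the fourth-moment constant of the base distribution [15]. Therefore, the dimension $O(\mathrm C_\nu^\ell r)$ obtained in [8] for injection also suffices for a two-sided bound. The usual estimate cannot match this. On the subspace $\mathrm e_1\otimes\cdots\otimes\mathrm e_1\otimes\mathbb R^r$, the longest column of a Gaussian Khatri–Rao matrix forces a dilation of order at least $(r/k)\log^{\ell-1}k$ for fixed $\ell$.

Corollary 1.10 is also a result about covariance estimation. The rate $\sqrt{r/k}$ under a fourth-moment assumption was obtained by Abdalla & Zhivotovskiy [1] and Oliveira & Rico [18], with stronger tail and robustness guarantees, but their estimators are not known to be efficiently computable. The efficient estimators that we know of lose logarithmic factors or need more moments [19, 21]. Algorithm 1 uses three sample covariance matrices and $O(\log(1/\varepsilon))$ inversions.

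### 1.5 Why the dilation disappears

**Intuition.** A sketch stretches a direction because of an accident, such as an overloaded bucket or a long column. The harmonic mean may split a vector into two pieces and send each piece through the sketch that treats it well. It is large only when the two sketches stretch a common direction. This resembles Kashin's theorem [13], in which the intersection of a convex body with a random rotation of itself is nearly round. Here, we have neither rotational invariance nor exponential tails.

**Spectral formulation.** For a fixed matrix $Q$, define the *fluctuation* of a regular test matrix:

$$E=Q^*(\Omega\Omega^*-D)\,Q,\qquad D=\begin{cases}\mathrm I&\text{for (R1)},\\ \operatorname{diag}(\Omega\Omega^*)&\text{for (R2) and (R3)}.\end{cases}\tag{1.2}$$

The norm of $E$ can be large. The spectral radius of a product of two independent fluctuations is nevertheless small. This is our main technical result.

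**Theorem 1.11 (Spectral radius of a product of fluctuations).** *Let $Q$ be any matrix with $d$ rows and $\|Q^*Q\|_{\rm F}^2\le r$. Let $E_1,E_2$ be the fluctuations of two independent $h$-regular test matrices of the same type. For each $\lambda>0$,*

$$\mathbb P\{\operatorname{spr}(E_1E_2)\ge\lambda\}\le\frac{\mathrm Chr}{k\lambda}.$$

**Sources of the method.** The product $E_1E_2$ plays the role of a nonbacktracking operator. Our passage from its spectral radius to a psd inequality is modeled on the Ihara–Bass argument for sparse random matrices, as in [4]. The idea of bounding a spectral radius through the coefficients of the characteristic polynomial comes from Bordenave, Chafaï & García-Zelada [7]; see also Coste [9]. Those papers treat matrices with independent entries. The estimates for sketches of an arbitrary subspace are new, to our knowledge.

### 1.6 Outline

Section 2 derives Theorems 1.3 and 1.4 from Theorem 1.11. Section 3 proves Theorem 1.11. Section 4 proves Theorems 1.5 and 1.6 and Corollary 1.8. Section 5 concludes.

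### 1.7 Notation and terminology

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\operatorname{spr}$ is the spectral radius. We write $\preceq$ for the positive semidefinite (psd) order. An *orthonormal* matrix satisfies $Q^*Q=\mathrm I$. The submatrix of $N$ with rows $S$ and columns $T$ is $N[S,T]$. The letters $\mathrm c,\mathrm C$ are positive universal constants that may change between appearances.

Given vectors $x_a$ and an index set $S$, we write $x_S$ for the exterior product of the $x_a$ with $a\in S$, in increasing order. The $j$th exterior power of a matrix $M$ is $\wedge^jM$. For psd $M$, we use the elementary bound $\operatorname{tr}\wedge^jM\le(\operatorname{tr}M)^j/j!$.

## 2 Embeddings via harmonic means

This section is deterministic, apart from its appeals to Theorem 1.11. Section 2.1 connects the spectral radius to the harmonic mean. Sections 2.2 and 2.3 treat two and three sketches.

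We use four facts that follow directly from Definition 1.1. For psd matrices $G_i$, $G$, and $B$:

- **(H1)** $\mathcal H$ is increasing in each argument.
- **(H2)** $\mathcal H(G,\dots,G)=G$.
- **(H3)** $\mathcal H(G_1+B,\dots,G_m+B)\succeq\mathcal H(G_1,\dots,G_m)+B$.
- **(H4)** $\mathcal H(R^*G_1R,\dots,R^*G_mR)=R^*\mathcal H(G_1,\dots,G_m)R$ for invertible $R$.

By (H4), we may assume that $A=Q$ is orthonormal. Since $D\preceq\mathrm I$ in (1.2), we then have

$$0\preceq G_i\preceq\mathrm I+E_i.\tag{2.1}$$

### 2.1 Basic technical observation: The spectral radius controls the harmonic mean

**Lemma 2.1 (Two resolvents).** *Let $\varepsilon>0$. Let $E_1,E_2\succeq-\varepsilon\mathrm I$ be self-adjoint, with $\operatorname{spr}(E_1E_2)\le\varepsilon^2$. For each $\tau>\varepsilon$,*

$$(\tau\mathrm I+E_1)^{-1}+(\tau\mathrm I+E_2)^{-1}\succeq\tau^{-1}\mathrm I.$$

*Proof.* The self-adjoint matrix $F(\tau)=\tau(\tau\mathrm I+E_1)^{-1}+\tau(\tau\mathrm I+E_2)^{-1}-\mathrm I$ is continuous on $(\varepsilon,\infty)$, and it tends to $\mathrm I$ as $\tau\to\infty$. It is never singular, because

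$$(\tau\mathrm I+E_1)\,F(\tau)\,(\tau\mathrm I+E_2)=\tau^2\mathrm I-E_1E_2.$$

Hence it is positive definite on the whole interval. ∎

The pairwise inequality implies a bound for any number of matrices.

**Proposition 2.2 (Shifted harmonic means).** *Let $m\ge2$ and $\varepsilon>0$. Let $E_1,\dots,E_m\succeq-\varepsilon\mathrm I$ be self-adjoint, with $\operatorname{spr}(E_iE_l)\le\varepsilon^2$ for all $i\ne l$. Set $Z_i=E_i+\varepsilon\mathrm I$. For each $t\ge0$,*

$$\mathcal H(Z_1+t\mathrm I,\dots,Z_m+t\mathrm I)\preceq\Big(\frac m{m-1}\,t+m\varepsilon\Big)\mathrm I.$$

*Proof.* By (H1), we may increase $\varepsilon$ and $t$ slightly and pass to the limit. So assume that $t>0$ and that each $Z_i$ is invertible. For positive definite matrices $P_i$, we have

$$\sum_iP_i\preceq b\,\mathrm I\quad\Longleftrightarrow\quad\Big\|\sum_ix_i\Big\|^2\le b\sum_ix_i^*P_i^{-1}x_i\ \text{ for all }x_i.\tag{2.2}$$

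Indeed, both sides say that the block row $[P_1^{1/2}\ P_2^{1/2}\ \cdots]$ has squared norm at most $b$.

Put $s=t/(m-1)$ and $\eta=\varepsilon/(s+\varepsilon)$. Lemma 2.1 with $\tau=s+\varepsilon$ gives

$$Z_i(Z_i+s\mathrm I)^{-1}+Z_l(Z_l+s\mathrm I)^{-1}\preceq(1+\eta)\mathrm I.$$

By (2.2),

$$\|x_i+x_l\|^2\le(1+\eta)\big[x_i^*(\mathrm I+sZ_i^{-1})x_i+x_l^*(\mathrm I+sZ_l^{-1})x_l\big].$$

Sum over pairs $i<l$. The left sides add up to $\|\sum_ix_i\|^2+(m-2)\sum_i\|x_i\|^2$. Therefore,

$$\Big\|\sum_ix_i\Big\|^2\le\big(1+(m-1)\eta\big)\sum_ix_i^*(\mathrm I+tZ_i^{-1})x_i.$$

Apply (2.2) again to obtain $\sum_iZ_i(Z_i+t\mathrm I)^{-1}\preceq(1+(m-1)\eta)\mathrm I$. Equivalently,

$$\sum_i(Z_i+t\mathrm I)^{-1}\succeq\frac{(m-1)(1-\eta)}t\,\mathrm I=\frac1{s+\varepsilon}\,\mathrm I.$$

The harmonic mean is thus at most $m(s+\varepsilon)\mathrm I$. ∎

### 2.2 Two sketches

*Proof of Theorem 1.3.* Set $\varepsilon=\beta/2\ge1$. By (2.1), we have $E_i\succeq-\varepsilon\mathrm I$ and $G_i\preceq E_i+\varepsilon\mathrm I$. Theorem 1.11 gives $\operatorname{spr}(E_1E_2)\le\varepsilon^2$, except with probability $\mathrm Chr/(k\beta^2)$. On this event, (H1) and Proposition 2.2 with $m=2$ and $t=0$ yield $\mathcal H(G_1,G_2)\preceq\beta\mathrm I$.

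For OSIs, both $G_i\succeq\alpha\mathrm I$ with probability at least $9/10$. The lower bound follows from (H1) and (H2). ∎

**Remark 2.3 (Some hypothesis is needed).** Let $\Omega$ be an $r\times r$ diagonal matrix with $\Omega_{aa}^2=(1+\sqrt r\,b_a)/2$, where the $b_a$ are iid Bernoulli variables with mean $r^{-1/2}$. This matrix is an $(r,1/2)$-OSI. Two copies share a large entry with probability at least $1-1/\mathrm e$, and then their harmonic mean has dilation at least $\sqrt r/2$.

**Remark 2.4 (Regularization).** The upper bound in Theorem 1.3 also compares $\mathcal H(G_1+\mu\mathrm I,G_2+\mu\mathrm I)$ with $A^*A+\mu\mathrm I$, with $r$ replaced by the effective dimension $\operatorname{tr}[A^*A(A^*A+\mu\mathrm I)^{-1}]$. Take $Q=A(A^*A+\mu\mathrm I)^{-1/2}$. The normalized matrices still satisfy (2.1), and the proof is unchanged.

### 2.3 Three sketches

If we subtract a lower estimate of $A^*A$ before taking the harmonic mean, only the remainder is inflated. With three sketches, the inflation factor $3/2$ is small enough that iteration converges.

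> **Algorithm 1: Gram matrix approximation from three injections**
>
> **Input:** Sketches $Y_i=\Omega_i^*A$ for $i=1,2,3$, and accuracy $\varepsilon\in(0,1)$
>
> **Output:** Approximation $\widehat G$ of $A^*A$
>
> 1. Set $G_i=Y_i^*Y_i$, $X_0=0$, and $N=\lceil\log_2(1/\varepsilon)\rceil$.
> 2. For $n=0,\dots,N-1$, compute
> $$B=\frac{1-\varepsilon}{1+5\varepsilon+2^{-n}}\,X_n,\qquad X_{n+1}=B+\mathcal H(G_1-B,\ G_2-B,\ G_3-B).$$
> Report failure if some $G_i-B$ is not psd.
> 3. Return $\widehat G=X_N$.

*Proof of Theorem 1.4.* By (H4), we may again take $A$ orthonormal. Put $\alpha=1-\varepsilon$. With probability at least $4/5$, we have $G_i\succeq\alpha\mathrm I$ for all $i$ and $\operatorname{spr}(E_iE_l)\le\varepsilon^2$ for all $i\ne l$. On this event, (2.1) gives $0\preceq G_i-\alpha\mathrm I\preceq E_i+\varepsilon\mathrm I$, so Proposition 2.2 applies.

Set $t_n=6\varepsilon+2^{-n}$. We claim that $\alpha\mathrm I\preceq X_n\preceq(\alpha+t_n)\mathrm I$ for $n\ge1$. In step $n$,

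$$(\alpha-t_n)\mathrm I\preceq B\preceq\alpha\mathrm I.$$

For $n=0$, this holds because $B=0$. For $n\ge1$, it follows from the induction hypothesis and the inequality $\alpha^2/(\alpha+t_n)\ge\alpha-t_n$.

Since $G_i-B\succeq\alpha\mathrm I-B\succeq0$, facts (H1) and (H2) give $X_{n+1}\succeq\alpha\mathrm I$. For the upper bound, apply (H3) with the psd matrix $B-(\alpha-t_n)\mathrm I$. Then use (H1) and Proposition 2.2:

$$X_{n+1}\preceq(\alpha-t_n)\mathrm I+\mathcal H\big((G_i-\alpha\mathrm I+t_n\mathrm I)_{i\le3}\big)\preceq\Big(\alpha+\frac{t_n}2+3\varepsilon\Big)\mathrm I=(\alpha+t_{n+1})\mathrm I.$$

Finally, $\alpha+t_N\le1+6\varepsilon$. Forming the $G_i$ costs $O(kr^2)$ operations, and each step costs $O(r^3)$. ∎

## 3 The spectral radius bound

This section proves Theorem 1.11. Section 3.1 reduces the problem to a bound on determinants. Section 3.2 treats types (R2) and (R3), and Section 3.3 treats type (R1). Throughout, set

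$$v=h/k,\qquad\Sigma=Q^*Q,\qquad\text{so that}\quad\operatorname{tr}\wedge^j(\Sigma^2)\le r^j/j!.\tag{3.1}$$

### 3.1 Reduction to the characteristic polynomial

High powers of $E_1E_2$ involve high moments of the test matrix, which we cannot control. The characteristic polynomial has low degree in each row and each column of the test matrix. Write

$$\det(\mathrm I-wE_1E_2)=1+\sum_{j\ge1}(-w)^ja_j,\qquad a_j=\operatorname{tr}\big[(\wedge^jE_1)(\wedge^jE_2)\big].$$

**Proposition 3.1 (Coefficient bound).** *In the setting of Theorem 1.11, $\mathbb E|a_j|\le(\mathrm Crv)^j$ for every $j\ge1$.*

*Proof of Theorem 1.11.* Put $\gamma=\mathrm Crv/\lambda$, with the constant from Proposition 3.1. We show that the probability is at most $2\gamma$, so we may assume $\gamma\le1/2$. If $\operatorname{spr}(E_1E_2)\ge\lambda$, the polynomial has a root with $|w|\le1/\lambda$. Hence $\sum_{j\ge1}|a_j|\lambda^{-j}\ge1$. By Markov's inequality, this event has probability at most $\sum_{j\ge1}\gamma^j\le2\gamma$. ∎

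### 3.2 Test matrices with independent or shuffled rows

Let $N=\Omega\Omega^*-D$. Its entries are $N_{ab}=\langle s_a,s_b\rangle$ for $a\ne b$, and its diagonal is zero. In this subsection, $S$ and $T$ range over the $j$-element subsets of $\{1,\dots,d\}$.

The minors of $N$ are small when each row of $\Omega$ is nearly orthogonal to the span of its predecessors.

**Lemma 3.2 (Minors).** *Order the set $S\cup T$ arbitrarily. Let $p_a$ be the orthogonal projection of $s_a$ onto the span of the earlier vectors. For $\sigma>0$, put $\xi_a=1+\|p_a\|^2/\sigma^2$. If all $\|s_a\|\le1$, then*

$$|\det N[S,T]|\le(2\sigma)^j\prod_{a\in S}\xi_a^{1/2}\prod_{b\in T}\xi_b^{1/2}.$$

*Proof.* The residuals $o_a=s_a-p_a$ are mutually orthogonal, and $o_a\perp p_a$. So, for all $a,b\in S\cup T$, including $a=b$,

$$N_{ab}=\langle p_a,s_b\rangle+\langle o_a,p_b\rangle-\|p_a\|^2\,\mathbf 1_{\{a=b\}}=\langle u_a,w_b\rangle,$$

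where

$$u_a=\big(\sigma^{-1/2}p_a,\ \sigma^{1/2}o_a,\ \sigma^{-1/2}\|p_a\|\,\mathrm e_a\big),\qquad w_b=\big(\sigma^{1/2}s_b,\ \sigma^{-1/2}p_b,\ -\sigma^{1/2}\|p_b\|\,\mathrm e_b\big).$$

Both $\|u_a\|^2$ and $\|w_a\|^2$ are at most $2\sigma\xi_a$. The minor equals $\langle u_S,w_T\rangle$, whose magnitude is at most $\prod_{a\in S}\|u_a\|\prod_{b\in T}\|w_b\|$. ∎

Next, we bound linear combinations of minors. A row in $S\cap T$ enters a minor twice, and we average over it in $L^1$. A row in the symmetric difference $S\triangle T$ enters once and carries a random sign, and we average over it in $L^2$. In both cases, only the first moment of $\xi_a$ is needed.

**Lemma 3.3 (Combinations of minors).** *Let $\Omega$ have type (R2) or (R3). For fixed vectors $y_{S,T}$ in a Hilbert space,*

$$\mathbb E\Big\|\sum_{S,T}\det N[S,T]\,y_{S,T}\Big\|\le(\mathrm Cjv)^{j/2}\sum_{|J|\le j}\Big(\sum_{S,T\supseteq J}\|y_{S,T}\|^2\Big)^{1/2}.$$

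*Proof.* Let $F_J$ be the part of the sum with $S\cap T=J$. By the triangle inequality, it suffices to bound $\mathbb E\|F_J\|$ for each $J$ that occurs.

The law of $\Omega$ does not change when we multiply its rows by independent Rademacher signs $\varrho_a$. This operation multiplies $\det N[S,T]$ by $\prod_{a\in S\triangle T}\varrho_a$. Distinct products of signs are orthogonal, and each arises from at most $4^j$ pairs with $S\cap T=J$. Average over the signs. Then apply Jensen's inequality, conditional on the information $\mathcal F_J$ that determines the rows indexed by $J$:

$$\mathbb E\|F_J\|\le2^j\,\mathbb E\Big(\sum_{S\cap T=J}\mathbb E\big[\,|\det N[S,T]|^2\ \big|\ \mathcal F_J\big]\,\|y_{S,T}\|^2\Big)^{1/2}.\tag{3.2}$$

Set $\sigma^2=2jv$ and $n=|S\cup T|=2j-|J|$. Order $S\cup T$ with the elements of $J$ first, in increasing order. Lemma 3.2 gives

$$|\det N[S,T]|^2\le(2\sigma)^{2j}\Big(\prod_{a\in J}\xi_a\Big)^2\prod_{a\in S\triangle T}\xi_a.\tag{3.3}$$

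The product over $J$ is $\mathcal F_J$-measurable, and it is the same for every pair $(S,T)$ in (3.2).

Reveal the rows in this order. After $t<n$ rows, the next row $s_a$ has conditional second moment at most $\frac{d}{d-t}v\,\mathrm I$. For (R2), this follows from independence. For (R3), the row is drawn uniformly, up to sign, from $d-t$ unused rows, and $\|\Omega_0\|^2\le vd$. Since $p_a$ is a projection onto a known subspace of dimension at most $2j$,

$$\mathbb E[\xi_a\mid\text{first $t$ rows}]\le\theta_t:=\frac{2d}{d-t}.$$

Thus, the last product in (3.3) has conditional mean at most $\prod_{|J|\le t<n}\theta_t$, and the product over $J$ has mean at most $\prod_{t<|J|}\theta_t$. Insert these bounds into (3.2), and use $\theta_t\ge1$:

$$\mathbb E\|F_J\|\le(4\sigma)^j\Big(\prod_{t<n}\theta_t\Big)\Big(\sum_{S\cap T=J}\|y_{S,T}\|^2\Big)^{1/2}.$$

Last, $d(d-1)\cdots(d-n+1)=n!\binom dn\ge(d/\mathrm e)^n$, so $\prod_{t<n}\theta_t\le(2\mathrm e)^{2j}$. ∎

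*Proof of Proposition 3.1 for (R2) and (R3).* Put $q_a=Q^*\mathrm e_a$. By the Cauchy–Binet formula,

$$\wedge^jE_i=\sum_{S,T}\det N_i[S,T]\,q_Sq_T^*\qquad\text{and}\qquad\sum_Sq_Sq_S^*=\wedge^j\Sigma.$$

Define the psd operators $P_J=\sum_{S\supseteq J}q_Sq_S^*$. Each $S$ has $2^j$ subsets, so $\sum_JP_J=2^j\wedge^j\Sigma$.

Condition on $M=\wedge^jE_2$, and apply Lemma 3.3 to $N_1$ with the scalars $y_{S,T}=q_T^*Mq_S$:

$$\mathbb E\big[\,|a_j|\ \big|\ E_2\big]\le(\mathrm Cjv)^{j/2}\sum_J\big\|P_J^{1/2}MP_J^{1/2}\big\|_{\rm F}.$$

For each $J$, apply Lemma 3.3 to $N_2$ with the matrices $y_{S,T}=P_J^{1/2}q_Sq_T^*P_J^{1/2}$. We have $\|y_{S,T}\|_{\rm F}^2=(q_S^*P_Jq_S)(q_T^*P_Jq_T)$, and so

$$\mathbb E\big\|P_J^{1/2}MP_J^{1/2}\big\|_{\rm F}\le(\mathrm Cjv)^{j/2}\sum_{J'}\operatorname{tr}(P_JP_{J'}).$$

Sum over $J$, and use (3.1):

$$\mathbb E|a_j|\le(\mathrm Cjv)^j\,4^j\operatorname{tr}\wedge^j(\Sigma^2)\le\frac{(4\mathrm Cjrv)^j}{j!}\le(4\mathrm e\mathrm Crv)^j.\qquad∎$$

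### 3.3 Test matrices with independent columns

Here we use an orthogonal expansion of $\wedge^jE$ in the columns of $\Omega$. We need two standard tools.

**A product of operators on exterior powers.** For operators on $\wedge^p$ and $\wedge^q$, define a bilinear product by

$$(xy^*)\odot(x'y'^*)=(x\wedge x')(y\wedge y')^*.$$

It is associative, and it is commutative because the two reordering signs cancel. For a matrix $M$, we have $M^{\odot j}=j!\,\wedge^jM$. In this algebra, $\exp(M)=\sum_j\wedge^jM$, and $\exp(M)=1+M$ when $M$ has rank one.

For an operator $M$ on $\wedge^p$,

$$\|\Sigma\odot M\|_{\rm F}\le\sqrt{r(p+1)}\,\|M\|_{\rm F}.\tag{3.4}$$

To see this, let $\lambda_a$ be the eigenvalues of $\Sigma$, and let $c_a:\wedge^p\to\wedge^{p+1}$ be exterior multiplication by the $a$th vector of an orthonormal eigenbasis. Then $\Sigma\odot M=\sum_a\lambda_ac_aMc_a^*$, with $\|c_a\|\le1$ and $\sum_ac_ac_a^*=(p+1)\mathrm I$. For any $B$, the Cauchy–Schwarz inequality gives

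$$|\operatorname{tr}[B^*(\Sigma\odot M)]|\le\Big(\sum_a\lambda_a^2\|c_aM\|_{\rm F}^2\Big)^{1/2}\Big(\sum_a\|Bc_a\|_{\rm F}^2\Big)^{1/2}\le\sqrt{r(p+1)}\,\|M\|_{\rm F}\|B\|_{\rm F}.$$

**Fourth moments of multilinear forms** (cf. [15]). Suppose $f$ is linear or conjugate linear in each of $n$ independent vectors that satisfy the assumptions of (R1). Then

$$\mathbb E|f|^4\le h^n\big(\mathbb E|f|^2\big)^2.\tag{3.5}$$

Indeed, let $f_a$ be the coefficients of $f$ in the last vector. Averaging over that vector gives $\mathbb E|f|^4\le h\,\mathbb E(\sum_a|f_a|^2)^2\le h\,(\sum_a\|f_a\|_{L^4}^2)^2$. The claim follows by induction, since $\sum_a\mathbb E|f_a|^2=\mathbb E|f|^2$.

*Proof of Proposition 3.1 for (R1).* Define $K_i=\mathbb E[\wedge^jE_i\otimes\wedge^jE_i]$. The coefficient $a_j$ is real. By independence, $\mathbb Ea_j^2=\operatorname{tr}(K_1K_2)\le\|K_1\|_{\rm F}\|K_2\|_{\rm F}$. We drop the subscript and show that $\|K\|_{\rm F}\le(\mathrm Chr/k)^j$.

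*Step 1: Expansion.* Put $z_i=Q^*\omega_i$ and $X_i=(z_iz_i^*-\Sigma)/k$, so that $E=\sum_iX_i$. For $S\subseteq\{1,\dots,k\}$, let $X_S$ be the $\odot$-product of the $X_i$ with $i\in S$. Since $z_iz_i^*$ has rank at most one,

$$\exp(E)=\exp(-\Sigma)\odot\bigodot_{i=1}^k\Big(1+\frac\Sigma k+X_i\Big)=\sum_Sf_{|S|}(\Sigma)\odot X_S,\qquad f_n(x)=\Big(1+\frac xk\Big)^{k-n}\mathrm e^{-x}.$$

Let $\phi_n$ be the coefficient of $x^{j-n}$ in $f_n$. The terms of degree $j$ give

$$\wedge^jE=\sum_{|S|\le j}\phi_{|S|}\ \Sigma^{\odot(j-|S|)}\odot X_S.$$

The $X_i$ are independent and centered, so $\mathbb E[X_S\otimes X_T]=0$ for $S\ne T$. Apply (3.4) in each tensor factor:

$$\|K\|_{\rm F}\le\sum_{n\le\min\{j,k\}}\ \sum_{|S|=n}\phi_n^2\,(rj)^{j-n}\,\big\|\mathbb E[X_S\otimes X_S]\big\|_{\rm F}.\tag{3.6}$$

*Step 2: The scalar coefficients.* For complex $w$, we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Hence $|f_n(x)|\le\exp(n|x|/k+|x|^2/(2k))$. On the circle $|x|=\sqrt{jk}$, this is at most $\mathrm e^{3j/2}$, because $n\le\sqrt{jk}$. Cauchy's estimate yields

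$$\phi_n^2\le\mathrm e^{3j}(jk)^{-(j-n)}.\tag{3.7}$$

*Step 3: The random factors.* Let primes denote an independent copy, and let $|S|=n$. Then $\|\mathbb E[X_S\otimes X_S]\|_{\rm F}$ is the $L^2$ norm of $\operatorname{tr}(X_SX_S')$. This random variable is obtained from $k^{-2n}|\langle z_S,z_S'\rangle|^2$ by centering in each of its $2n$ independent arguments, and centering does not increase the $L^2$ norm. By (3.5),

$$\big\|\mathbb E[X_S\otimes X_S]\big\|_{\rm F}\le k^{-2n}h^n\,\mathbb E|\langle z_S,z_S'\rangle|^2.$$

Since $\mathbb E[z_Sz_S^*]=\Sigma^{\odot n}=n!\wedge^n\Sigma$, the last expectation equals $(n!)^2\operatorname{tr}\wedge^n(\Sigma^2)\le n!\,r^n$.

*Step 4: Summation.* There are at most $k^n/n!$ sets of size $n$, and $h\ge1$. Combine Step 3 with (3.6) and (3.7):

$$\|K\|_{\rm F}\le\mathrm e^{3j}\sum_{n=0}^j\Big(\frac rk\Big)^{j-n}\Big(\frac{hr}k\Big)^n\le\Big(\frac{2\mathrm e^3hr}k\Big)^j.\qquad∎$$

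## 4 General injections and arbitrary decoders

Section 4.1 reduces a general OSI to type (R3). Section 4.2 proves the converse, and Section 4.3 specializes both directions to the SparseStack.

### 4.1 Sufficiency: Capping the spectrum of an OSI

*Proof of Theorem 1.5.* Each $\Omega_i$ is a $(2r,\alpha)$-OSI. Define

$$\Psi_i=\Omega_i\Big(\mathrm I+\frac rd\,\Omega_i^*\Omega_i\Big)^{-1/2},\qquad\text{so that}\quad G_i=A^*\Psi_i\Psi_i^*A.$$

Then $\|\Psi_i\|^2\le d/r$, and the rows of $\Psi_i$ are no longer than those of $\Omega_i$. The construction commutes with signed permutations of the rows.

*Upper bound.* Condition on the two unpermuted matrices. When both satisfy the row bound, each $\Psi_i/\sqrt K$ has type (R3) with $h=k/r$. Theorem 1.3 gives $\mathcal H(G_1,G_2)\preceq\mathrm CK\,A^*A$, except with probability $1/100$.

*Lower bound.* Drop the subscript, and put $\gamma=\alpha/(200K)$. Call $\Omega$ *bad* if it satisfies the row bound and $\|\Psi^*x\|^2<\gamma$ for some unit vector $x\in\operatorname{range}(A)$. Fix a bad $\Omega$ and such a vector $x$. By the formula for ridge regression, there is a vector $w$ with

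$$\|\Omega^*(x+w)\|^2+\frac dr\|w\|^2=\|\Psi^*x\|^2<\gamma.$$

We approximate $w$ from a subspace that does not depend on $\Omega$. Let $\Gamma\in\mathbb F^{d\times r}$ have iid centered Gaussian entries with variance $1/r$, and set $z=x+\Gamma\Gamma^*w$. Then $\mathbb E[\Gamma\Gamma^*w]=w$, and the Gaussian fourth-moment formula gives

$$\mathbb E\|B(\Gamma\Gamma^*w-w)\|^2\le\frac2r\|B\|_{\rm F}^2\|w\|^2\quad\text{for each matrix }B.$$

Take $B=\Omega^*$, for which $\|B\|_{\rm F}^2\le Kd$, and then take $B=\mathrm I$. We obtain

$$\mathbb E\|\Omega^*z\|^2\le2K\gamma\qquad\text{and}\qquad\mathbb E\|z-x\|^2\le3\gamma.$$

By Markov's inequality, $\|\Omega^*z\|^2<\alpha/4$ and $\|z\|>1/2$ with probability at least $1-8K\gamma/\alpha-12\gamma\ge9/10$.

In that case, $\Omega$ fails to be $\alpha$-injective on $\operatorname{range}(A)+\operatorname{range}(\Gamma)$. This subspace has dimension at most $2r$, and it is independent of $\Omega$. The OSI property forces $\frac9{10}\,\mathbb P\{\Omega\text{ is bad}\}\le\frac1{20}$.

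If both matrices satisfy the row bound and neither is bad, then $\mathcal H(G_1,G_2)\succeq\gamma A^*A$ by (H1) and (H2). The total failure probability is at most $2/18+3/100<1/5$. ∎

### 4.2 Necessity: A regression problem hidden in the Gram matrix

*Proof of Theorem 1.6.* Let $\Gamma\in\mathbb F^{d\times r}$ have iid centered Gaussian entries with variance $1/d$. There is a universal constant $L$ with $\mathbb P\{\|\Gamma\|>L\}\le1/10$. Set $\alpha=r/(24L^2\kappa k)$. Let $X\in\mathbb F^{r\times r}$ have iid centered Gaussian entries with variance $1/(k\alpha)$. Take $\Gamma$, $X$, and $\Omega$ independent, and run the decoder on

$$A=[\,Q\quad QX+\Gamma\,].$$

Partition its output $M$ into $r\times r$ blocks, and define $\widehat X=M_{11}^\dagger M_{12}$.

*A successful decoder estimates $X$.* Suppose $A^*A\preceq M\preceq\kappa A^*A$. For each $y$, the quadratic form of $M$ at $(x,y)$ is minimized by $x=-\widehat Xy$. Compare with $x=-Xy$ to obtain

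$$\|Q(X-\widehat X)y+\Gamma y\|^2\le\kappa\|\Gamma y\|^2.$$

If $\|\Gamma\|\le L$ as well, then

$$\|X-\widehat X\|^2\le4\kappa L^2.\tag{4.1}$$

*Without injectivity, $X$ cannot be estimated.* Condition on $\Omega$, and put $Y=\widetilde\Omega^*Q$. Suppose $\sigma_{\min}^2(Y)<\alpha$, and let $u$ be a corresponding unit eigenvector of $Y^*Y$. The input to the decoder is a function of $YX+\widetilde\Omega^*\Gamma$. The second term has iid Gaussian entries with variance $1/k$. Given this observation, the columns of $X$ are independent Gaussian vectors with covariance $k^{-1}(Y^*Y+\alpha\mathrm I)^{-1}$.

The $r$ entries of $u^*X$ are therefore conditionally independent Gaussians with a common variance greater than $1/(2k\alpha)$. A centered ball has the largest Gaussian measure among its translates [3], and the squared norm of a standard Gaussian vector in $\mathbb F^r$ has median at least $r/3$. So, with conditional probability at least $1/2$,

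$$\|u^*(X-\widehat X)\|^2>\frac r{6k\alpha}=4\kappa L^2.$$

This contradicts (4.1). For every such $\Omega$, the decoder thus fails with probability at least $1/2-1/10=2/5$. Its overall failure probability is at most $\delta$, so $\mathbb P\{\sigma_{\min}^2(Y)<\alpha\}\le\frac52\delta$. ∎

### 4.3 Implication: The sparsity threshold

*Proof of Corollary 1.8.* After rescaling, the two halves of a SparseStack with even sparsity are independent SparseStacks. Each has type (R2) with $h=1$. The first claim follows from Imported Theorem 1.7 and Theorem 1.3.

For the converse, the rows of a SparseStack are independent unit vectors with second moment $\mathrm I/k$. By the matrix Chernoff inequality, $\Omega^*\Omega\succeq\frac d{2k}\mathrm I$, except with probability $k\mathrm e^{-d/(8k)}=o(1)$. On this event, $\Omega\Omega^*\succeq\frac12\widetilde\Omega\widetilde\Omega^*$. Theorem 1.6 now shows that $\Omega$ has constant injectivity on each subspace of dimension $r/2$, except with probability $1/40+o(1)$. Apply the second part of Imported Theorem 1.7. ∎

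## 5 Conclusion

For the test matrices considered here, dilation is not an obstacle to preconditioning or orthogonalization. Two injections yield a constant-factor approximation of the Gram matrix, and three accurate injections yield an accurate one. A loss of injectivity, on the other hand, cannot be repaired by any decoder at a proportional embedding dimension.

The results assume exact arithmetic, and we have not optimized the constants or tested the methods numerically. One theoretical question remains open. Theorem 1.4 assumes injectivity $1-\varepsilon$. Can another decoder reach accuracy $\varepsilon$ for every regular test matrix with $k=O(hr/\varepsilon^2)$ and only constant injectivity?
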